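\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\re}{{\rm Re}\,}
\begin{document}
\frenchspacing
\title{Kinship of Tasks in the Barab\'asi Queueing Model and\\
Dynamic Scaling of Invasion Percolation on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider the queue in which the most urgent task is always executed and
generates a fixed number $m\ge2$ of new tasks with independent uniform
priorities. We ask how closely related two tasks executed $\tau$ steps apart
are, and find the exact generating function of the stationary law
$N(r,\tau)$ of their genealogical distance $r$. We prove that $N(r,\tau)$ is
of order $\min(r^2\tau^{-3/2},\tau^{1/2}r^{-2})$ for all $r,\tau\ge1$, and
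obtain its exact asymptotics in every regime. This establishes on the Cayley
tree the dynamic scaling law of Invasion Percolation proposed by Furuberg
{\em et al.}, with a scaling function given by an explicit Laplace
transform. We also show that the mean distance between consecutive tasks at
time $t$ grows as $\frac12\ln t$ for every $m$.
\end{abstract}
\maketitle

Priority queues give a simple account of the broad {\em waiting time
distributions} (WTD) measured in human correspondence \cite{bara,Vazquez}.
Lists of varying length produce the tail $P_W(\tau)\propto\tau^{-3/2}$
\cite{GL}. Gabrielli and Caldarelli \cite{GC} observed that, if each executed
task generates $m\ge2$ new ones, the queue is Invasion Percolation (IP)
\cite{WW} on a Cayley tree. A task then has a genealogy as well as an
execution time, and the WTD is the delay between a father and a son.
In this paper we ask about all the other relatives: how far apart in the
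genealogy are two tasks executed $\tau$ steps apart? For $\tau=1$ this
measures how abruptly the priority rule forces a change of subject.
Firstly we compute the stationary law $N(r,\tau)$ of this distance. Secondly
we prove that it obeys dynamic scaling. Thirdly we show that its two extreme
regimes are governed by the two distributions studied in \cite{GC}, those of
waiting times and of avalanche sizes. Finally we study the approach to
stationarity.

For planar IP the analogous function was introduced by Furuberg {\em et al.}
\cite{FFAJ}. Their simulations gave $N(r,\tau)=r^{-1}f(r^D/\tau)$, where $D$
is the fractal dimension, with $f(\zeta)\propto\zeta^{1.4}$ for small $\zeta$
and $f(\zeta)\propto\zeta^{-0.6}$ for large $\zeta$. This law is supported by
scaling arguments \cite{RG,Maslov} and by drainage experiments \cite{Moura},
but we know of no proof of it, and of no computation of $f$, in any IP model.
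On trees, Nickel and Wilkinson \cite{NW} found the generating function for the
generation of the site invaded at a single time. The geometry of the final
cluster is described in \cite{AGHS,AGM}. The stationary invasion process is
constructed in \cite{AGK}, and the stationary content of a similar queue is
studied in \cite{FS}. These works do not give the distance between the sites
invaded at two different times.

The model is defined as follows. The tasks are the sites of a rooted tree in
which every site has $m$ sons. They carry independent priorities $x$, uniform
in $[0,1]$. We use the {\em cost} $m(1-x)$, so that the critical priority
$p_c=(m-1)/m$ corresponds to cost $1$. The root $v_0$ is given cost $m$ and is
executed at time $0$. The queue consists of the unexecuted sons of executed
tasks, and its cheapest element $v_t$ is executed at time $t=1,2,\dots$ We set
\[
N_t(r,\tau)={\rm Prob}\,[\,d(v_t,v_{t+\tau})=r\,],\qquad r,\tau\ge1,
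\]
where $d$ is the distance in the tree.

For a descendant $w$ of a site $o$, let $M(o,w)$ be the largest cost on the
path from $o$ (excluded) to $w$, and let $M(o,o)=0$. The {\em $b$-cluster} of
$o$ is the set of sites $w$ with $M(o,w)<b$. That of the root is called
$\cC_b$, and is almost surely finite for $b\le1$. The avalanche size $s$ of
\cite{GC} is distributed as the size of $\cC_1$. Below, $A\sim B$ means
$A/B\to1$, while $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds
with constants depending only on $m$. The classical tail
$P(s)\sim(2\pi p_cs^3)^{-1/2}$ gives
\[
\bar s_\tau:=\langle\min(s,\tau)\rangle\sim\sqrt{8\tau/(\pi p_c)}\,.
\]

For $0\le b\le1$ let $\phi_b(z)$ be the power series solving
$\phi_b=1-b/m+(b/m)z\phi_b^m$, and put
\begin{gather*}
Y_b=bz\phi_b^{m-1},\qquad g_b=\frac{1-z\phi_b^m}{1-z},\\
\cU_a=\exp\left[-\int_0^a\frac{(1-y)\,dc}{(1-yc)\,\phi_c\,(1-Y_c)}\right],\qquad
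\cD_b=\exp\left[-\int_0^b\frac{(1-y)\,Y_c\,dc}{c\,(1-yY_c)(1-Y_c)}\right].
\end{gather*}
We prove the following statements for every fixed integer $m\ge2$.

\medskip\noindent
1) {\em Exact solution.} The limit $N(r,\tau)=\lim_{t\to\infty}N_t(r,\tau)$
exists and is a probability distribution in $r$. For $0<y,z<1$,
\be
\sum_{r,\tau\ge1}N(r,\tau)\,y^rz^\tau=\int_0^1db\left[K_0+\int_0^bda\,K\right],
\label{main}
\ee
where
\[
K_0=\frac{yz\,(1-b)\,g_b^2\,\cD_b}{\phi_b\,(1-yY_b)},\qquad
K=K_0\,\frac{p_c\,y\,(1-yY_a)\,\cU_a}{(1-ya)^2\,(1-Y_a)}.
\]

\noindent
2) {\em Dynamic scaling.} For all $r,\tau\ge1$,
\be
N(r,\tau)\asymp\Lambda:=\min\left(r^2\tau^{-3/2},\ \tau^{1/2}r^{-2}\right).
\label{env}
\ee
If $r$ and $\tau$ both tend to infinity, at any relative speed, then
\be
N(r,\tau)\sim r^{-1}f(p_cr^2/\tau).
\label{scal}
\ee
The function $f$ is continuous, strictly positive and independent of $m$. It
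is determined by the identity, valid for all $\mu>0$,
\begin{gather}
\int_0^\infty\!\!\int_0^\infty e^{-\tau/2-\mu r}f\!\left(\frac{r^2}{\tau}\right)
\frac{dr}{r}\,d\tau
=\frac1\mu\int_0^\infty\left(e^{-\beta}-5e^{-5\beta}\right)W(\beta)\,d\beta,
\label{lap}\\
W(\beta)=\exp\left[-\int_\beta^\infty\left(\frac{\mu}{\mu+\cosh w}
+\frac{\mu}{\mu+\sinh w}\right)dw\right].\nonumber
\end{gather}

\noindent
3) {\em Extreme regimes.} The stationary WTD of the executed tasks is
$P_W(\tau)=N(1,\tau)\sim\frac13\sqrt{2p_c/\pi}\;\tau^{-3/2}$, and
\begin{align}
N(r,\tau)&\sim\left[r+p_c\binom r2\right]P_W(\tau)
&&\mbox{as }\tau/r^2\to\infty\quad(r\mbox{ may stay bounded}),\label{long}\\
N(r,\tau)&\sim\frac{\bar s_\tau}{r^2}
&&\mbox{as }r^2/\tau\to\infty\quad(\tau\mbox{ may stay bounded}).\label{short}
\end{align}
Consequently $f(\zeta)\sim\zeta^{3/2}/(3\sqrt{2\pi})$ as $\zeta\to0$, and
$f(\zeta)\sim\sqrt{8/(\pi\zeta)}$ as $\zeta\to\infty$. For consecutive tasks
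$N(r,1)\sim r^{-2}$, with amplitude exactly one.

\medskip\noindent
4) {\em Approach to stationarity.} For $t,\tau\ge1$ we have
$\sum_r|N_t(r,\tau)-N(r,\tau)|\lesssim\sqrt{\tau/t}$. For fixed $\tau$ and
$t\to\infty$,
\be
\langle d(v_t,v_{t+\tau})\rangle\sim\tfrac12\,\bar s_\tau\ln t .
\label{mean}
\ee

We begin the proof of 1) with the order of execution. Let $o$ be the last
common ancestor of $w$ and $w'$. If $M(o,w)<M(o,w')$, then $w'$ cannot be
executed until $w$ has been. Indeed, from the execution of $o$ to that of $w$
the queue contains a site of the path to $w$, and this site is cheaper than
the most expensive site of the path to $w'$. In particular $\cC_b$ is executed
before every other site.

We now condition on the backward avalanche containing the two tasks. This idea
underlies the arguments of \cite{RG,Maslov} and the box construction of
\cite{AGK}. Let $q_h(r,\tau;db)$ be the probability that
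$d(v_h,v_{h+\tau})=r$, and that the largest cost among $v_1,\dots,v_{h+\tau}$
lies in $db$ and occurs after time $h$. Let $\pi_t(b)$ be the probability that
$v_t$ costs more than $b$. Then
\be
N_t(r,\tau)=\sum_{h=0}^t\int_0^m\pi_{t-h}(b)\,q_h(r,\tau;db).
\label{fact}
\ee
To see this, let $b$ be the largest cost executed in $(t,t+\tau]$, and let
$t-h$ be the last earlier time at which a larger cost was executed. When
$v_{t-h}$ is selected, all other queued tasks cost more than it does, and its
subtree is independent of the past. The next $h+\tau$ steps are therefore the
first steps of a fresh copy of the model rooted at $v_{t-h}$.

The factor $\pi_t$ is controlled by the random walk used in \cite{GC}. The
number $n_t$ of queued tasks of cost at most $b$ after step $t$ obeys
$n_t=(n_{t-1}-1)_++B_t$, with $n_{-1}=0$ and independent binomial$(m,b/m)$
variables $B_t$. This monotone chain starts from its lowest state, so $n_t$
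increases stochastically with $t$. Since $\pi_t(b)={\rm Prob}[n_{t-1}=0]$, the
quantity
\[
\pi_t(b)-(1-b)=\langle n_t\rangle-\langle n_{t-1}\rangle
\]
is nonnegative and nonincreasing in $t$, hence at most
$\langle n_t\rangle/(t+1)$. For $b\le1$ the recursion gives
$\langle n_t^2\rangle\le\langle n_{t-1}^2\rangle+2$, and for $b>1$ we have
$\pi_t(b)\le\pi_t(1)$. Thus
\be
0\le\pi_t(b)-(1-b)_+\le\sqrt{2/(t+1)}\,.
\label{pi}
\ee
We accordingly define
\be
N(r,\tau)=\sum_{h\ge0}\int_0^1(1-b)\,q_h(r,\tau;db),
\label{defN}
\ee
and will check that this is the limit of $N_t$ once we have computed it.

Fix $0<b,z<1$ and $0<y\le1$. The equation for $\phi_b$ gives
\be
\phi_b\left(1-\frac{Y_b}m\right)=1-\frac bm,\qquad
1-\frac{Y_b}{b}=(1-z)g_b\left(1-\frac{Y_b}m\right),\qquad
\phi_b(1-Y_b)=1-b+p_cb(1-z)g_b .
\label{alg}
\ee
Differentiating it, and writing $E_b=g_b/\phi_b^m$, we also get
\be
\partial_b\ln g_b=\frac{Y_b}{b(1-Y_b)},\qquad
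\partial_b\ln E_b=\frac1{\phi_b(1-Y_b)},\qquad
\partial_b\ln Y_b=\frac{1-b}{b}\,\partial_b\ln E_b,
\label{der}
\ee
with $g_0=E_0=1$.

Call {\em branch} of a site $p$ one of its sons together with all the
descendants of that son. Let $\nu_b$ be the number of sites $w$ of a given
branch with $M(p,w)<b$. Conditioning on the cost of the son shows that
$\langle z^{\nu_b}\rangle=\phi_b$. It also shows that, for $\alpha\le b$, the
function $\gamma(\alpha)=\langle z^{\nu_b-\nu_\alpha}\rangle$ satisfies
\be
m\gamma=m-b+(b-\alpha)z\phi_b^m+\alpha\gamma^m .
\label{gam}
\ee
Since $\alpha<1$, this equation has only one root in $[0,1]$. The key to the
solution is the substitution
\be
\alpha=\frac{b\,Y_a}{Y_b},\qquad\mbox{which gives}\qquad
\gamma=\frac{\phi_b}{\phi_a},\qquad \alpha\gamma^{m-1}=a,\qquad
\gamma^{m-1}d\alpha=(1-a)\,d\ln E_a .
\label{sub}
\ee
Indeed, by Eq.~(\ref{der}) the map $a\mapsto\alpha$ is an increasing bijection
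of $[0,b]$. The value $\gamma=\phi_b/\phi_a\le1$ satisfies
$\alpha\gamma^{m-1}=a$ and reduces Eq.~(\ref{gam}) to
$\gamma(1-a/m)=\phi_b(1-Y_a/m)$, which holds by Eq.~(\ref{alg}). The last
identity then follows from Eq.~(\ref{der}).

The sum $\sum_{h,r,\tau}y^rz^\tau q_h(r,\tau;db)$ is an average sum over
triples $(v,v^*,v')$. Here $v\in\cC_b$ plays the role of $v_h$. The site $v^*$
has cost in $db$ and its father in $\cC_b$, so it is executed just after
$\cC_b$. The site $v'$ lies in the $b$-cluster of $v^*$ and plays the role of
$v_{h+\tau}$. Each edge between $v$ and $v'$ carries a factor $y$. Each site
executed after $v$, up to and including $v'$, carries a factor $z$. Let $o$ be
the last common ancestor of $v$ and $v^*$, and let $\alpha=M(o,v)$. Given
$\alpha$, the tree splits into four independent parts. In each of them the
choice of one son among $m$ cancels the density $1/m$ of its cost.

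(i) {\em The descendants of $v^*$.} Their weight is
$F_b=\langle\sum_{v_k\in\cC_b}z^ky^{d(v_0,v_k)}\rangle$, the one-time quantity
studied in \cite{NW}. Cut the path to $v_k$ at its most expensive site, of
cost $c$. By the order of execution, each step down to that site has $m-1$
side branches of weight $\phi_c$. Hence
$F_b=1+\int_0^bdc\,yz\phi_c^{m-1}F_c/(1-yY_c)$, that is
\be
F_b=\exp\int_0^b\frac{y\,Y_c\,dc}{c\,(1-yY_c)}=g_b\cD_b .
\label{F}
\ee

(ii) {\em The path from $o$ to $v$, with everything attached to it.} Ignore
$v^*$ for the moment, and let $U(\alpha)$ be the total weight of the choices
with $M(o,v)\le\alpha$. The choice $v=o$ gives $U(0)=\phi_b^m$. Otherwise we
cut the path as in (i), the side branches now having weight $\gamma(\alpha)$.
This gives $dU=y\gamma^{m-1}U\,d\alpha/(1-y\alpha\gamma^{m-1})$, so by
Eq.~(\ref{sub})
\[
d\ln U=\frac{y(1-a)}{1-ya}\,d\ln E_a,\qquad U=\phi_b^mE_a\,\cU_a .
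\]

(iii) {\em The branch of $o$ containing $v^*$, without the descendants of
$v^*$.} Its power of $z$ is $1+\nu_b-\nu_\alpha$. Write its weight as
$V(\alpha)\,db/m$. Its top site is $v^*$, or has cost in $(\alpha,b)$, or has
cost below $\alpha$. Therefore
$V(\alpha)=y[z+(b-\alpha)z\phi_b^{m-1}V(0)+\alpha\gamma^{m-1}V(\alpha)]$.
Since $(b-\alpha)z\phi_b^{m-1}=Y_b-Y_a$, we find
\[
V(\alpha)=\frac{yz\,(1-yY_a)}{(1-ya)(1-yY_b)} .
\]

(iv) {\em The path from the root to $o$, with its side branches.} Call its
weight $A(\alpha)$; it is at most $1/(1-b)$. Either $o$ is the root, or it has
a cost $c<b$ and its father $p$ has $M(p,v)=\max(\alpha,c)$. Thus
$A(\alpha)=1+aA(\alpha)+\int_\alpha^b\gamma(c)^{m-1}A(c)\,dc$, and
Eq.~(\ref{sub}) gives
\[
A(\alpha)=\frac{E_b}{(1-a)E_a}.
\]

The branch in (iii) replaces one of the branches of $o$ counted in (ii). There
are $m$ of these, of weight $\phi_b$, if $v=o$. Otherwise there are $m-1$, of
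weight $\gamma$. Altogether
\be
\sum_{h,r,\tau}y^rz^\tau q_h(r,\tau;db)=
F_b\left[A(0)\,\phi_b^{m-1}V(0)+p_c\int_{\alpha=0}^{b}\frac{AV}{\gamma}\,dU\right]db .
\label{Q}
\ee
Multiplying by $1-b$ and inserting (i)--(iv) gives Eq.~(\ref{main}).

At $y=1$, by Eqs.~(\ref{alg}) and (\ref{der}), the square bracket in
Eq.~(\ref{main}) equals
\[
\frac{z\,(1-b/m)\,g_b^2}{\phi_b(1-Y_b)}=-\frac{z}{1-z}\,\partial_b\,[(1-b)g_b].
\]
Its integral is $z/(1-z)$, so $\sum_rN(r,\tau)=1$ for every $\tau$. The terms
of Eq.~(\ref{defN}) therefore define a joint law ${\rm Prob}_\infty$ of
$(h,r)$. By Eqs.~(\ref{fact}) and (\ref{pi}), both $N_t$ and $N$ dominate the
part of Eq.~(\ref{defN}) with $h\le t$. Hence
\be
\sum_r|N_t(r,\tau)-N(r,\tau)|\le2\,{\rm Prob}_\infty[h>t],
\label{tv}
\ee
which tends to zero. This proves 1).

We now turn to the asymptotics. The variables $a,b$ in Eq.~(\ref{main}) are
real and independent of $y,z$, and the integrands are analytic and uniformly
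bounded for $|y|,|z|\le1/2$. We may thus extract coefficients under the
integrals, and choose the contours separately for each $(a,b)$. Put
\[
z=e^{-\lambda},\quad y=e^{-\mu},\quad \epsilon=1-b,\quad\delta=1-a,\quad u=1-c,
\quad \ell=|\lambda|^{1/2},\quad S_u=\sqrt{u^2+2p_c\lambda}\,,
\]
and write $\lambda',\mu'$ for the imaginary parts of $\lambda,\mu$. For a small
constant $\eta>0$ we work in the region
\be
0<\epsilon<\delta,\qquad \re\lambda\ge-\eta(\epsilon^2+|\lambda'|),\qquad
\re\mu\ge-\eta\left[\min(\delta,2\epsilon+2\ell)+|\mu'|\right].
\label{reg}
\ee
In statements involving $y$ or $z$ we also assume $u,\delta\le1$,
$|\lambda'|,|\mu'|\le\pi$ and $\re\lambda,\re\mu\le1$.

We first continue $Y_c$ to this region. Let $\chi(Y)=Y(1-Y/m)^{m-1}$. By
Eq.~(\ref{alg}) we have $\chi(Y_c)=z\chi(c)$. Hence $Y_c(z)=Y_1(\kappa z)$,
where $\kappa=\chi(c)/\chi(1)\le e^{-u^2/2}$. Moreover
\be
1-\chi(Y)/\chi(1)=(1-Y)^2/(2p_c)+O(|1-Y|^3).
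\label{chi}
\ee
The series $Y_1(w)$ is an aperiodic probability generating function which
solves $Y_1=w\chi(1)(1-Y_1/m)^{1-m}$. By the singular inversion theorem
(Theorem VI.6 of \cite{FlS}) it is analytic in a domain $|w|<1+\eta_0$,
$|\arg(1-w)|<\pi/2+\eta_0$, in which $1-Y_1(w)\sim\sqrt{2p_c(1-w)}$ as
$w\to1$. Also $|Y_1|<1$ on the closed unit disc, except at $w=1$. After
decreasing $\eta_0$ we thus have $1-|Y_1|\asymp|1-Y_1|\asymp|1-w|^{1/2}$ in the
whole domain. For small $\eta$ and $u\ge\epsilon$ the point $\kappa z$ lies in
this domain, and $|1-\kappa z|\asymp(u+\ell)^2$. Therefore, for
$u\ge\epsilon$,
\be
1-|Y_c|\asymp|1-Y_c|\asymp\re S_u\asymp|S_u|\asymp u+\ell,\qquad
1-Y_c=S_u+O\!\left((u+\ell)^2\right).
\label{E1}
\ee
For the last relation, Eq.~(\ref{chi}) gives $(1-Y_c)^2-S_u^2=O((u+\ell)^3)$,
and we divide by $1-Y_c+S_u$. Since $\phi_c=(m-c)/(m-Y_c)$, the three
quantities $\phi_c$, $1/\phi_c$ and $Y_c/c=z\phi_c^{m-1}$ are $1+O(u+\ell)$.

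Next, $|1-yY_c|$ is at least $1-|Y_c|-O(\eta)(u+\ell+|\mu|)$, and also at
least $|1-y|-O(u+\ell)$, where $|1-y|\asymp|\mu|$. For small $\eta$ these two
bounds, and their analogues for the other denominators, give
\be
|1-yY_c|\asymp|\mu+S_u|\asymp|\mu|+u+\ell\quad(u\ge\epsilon),\qquad
|1-yc|\asymp|\mu+u|\asymp|\mu|+u\quad(u\ge\delta).
\label{E2}
\ee
In particular $K_0$ and $K$ have no singularity in the region (\ref{reg}).

The continuum counterpart of $K$, defined for all $0<\epsilon<\delta<\infty$,
is
\begin{gather*}
\hat K=\frac{p_c\,\epsilon\,\hat g^2\,\hat\cD\,\hat\cU\,(\mu+S_\delta)}
{(\mu+S_\epsilon)(\mu+\delta)^2S_\delta},\qquad
\hat g=\frac2{S_\epsilon+\epsilon},\\
\hat\cD=\exp\left[-\int_\epsilon^\infty\frac{\mu\,du}{(\mu+S_u)S_u}\right],\qquad
\hat\cU=\exp\left[-\int_\delta^\infty\frac{\mu\,du}{(\mu+u)S_u}\right].
\end{gather*}
We claim that, in the region (\ref{reg}),
\be
|K|\asymp|\hat K|,\qquad\mbox{and}\qquad
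K/\hat K\to1\ \mbox{ uniformly as }\delta,\lambda,\mu\to0 .
\label{cmp}
\ee
This holds factor by factor. For the factors other than $g_b,\cD_b,\cU_a$ it is
immediate from Eqs.~(\ref{E1}) and (\ref{E2}). Writing
$(1-y)/y=\mu+O(|\mu|^2)$, the same equations give
\[
\frac{1-y}{1-yY_c}-\frac{\mu}{\mu+S_u}=O(u+\ell),\qquad
\frac{1-y}{1-yc}-\frac{\mu}{\mu+u}=O(u),\qquad
\frac1{1-Y_c}-\frac1{S_u}=O(1).
\]
Thus for $u\le1$ the integrands in $\cD_b,\cU_a$ differ from those in
$\hat\cD,\hat\cU$ by bounded functions. These vanish at each fixed $u>0$ as
$\lambda,\mu\to0$, and the range $u>1$ contributes $O(|\mu|)$. The claim for
these two factors follows by bounded convergence. The same argument compares
$\ln g_b$, given by Eq.~(\ref{der}), with
$\ln\hat g=\int_\epsilon^1du/S_u+\ln[2/(1+S_1)]$.

The integrands in $\hat\cD$ and $\hat\cU$ are $O(1/\ell)$ for $u<\ell$ and
$O(|\mu|/u^2)$ for $u>|\mu|$. For $\ell<u<|\mu|$ they equal
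$1/u+O(\ell^2/u^3+1/|\mu|)$. Hence
$|\hat\cD|\asymp(\epsilon+\ell)/(\epsilon+\ell+|\mu|)$ and
$|\hat\cU|\asymp(\delta+\ell)/(\delta+\ell+|\mu|)$, so that
\be
|K_0|\lesssim\frac{\epsilon}{(\epsilon+\ell)(\epsilon+\ell+|\mu|)^2},\qquad
|K|,\,|\hat K|\lesssim
\frac{\epsilon}{(\epsilon+\ell)(\epsilon+\ell+|\mu|)^2(\delta+|\mu|)^2}.
\label{bd}
\ee

We can now extract the coefficients. Let $\rho=\tau^{-1/2}$ and
$\theta=\min(\delta,\rho)$, and take the contours
\be
\lambda=\frac1\tau-\eta(\epsilon^2+|\lambda'|)+i\lambda',\qquad
\mu=\frac1r-\eta(\theta+|\mu'|)+i\mu' .
\label{cont}
\ee
On them $2(\epsilon+\ell)\ge\rho$ and $|\mu|+\theta\gtrsim1/r$, and they lie in
the region (\ref{reg}). We deform first the $z$ circle, with $|y|$ small, and
then the $y$ circle. The coefficient of $y^rz^\tau$ in $K$ becomes
$(2\pi i)^{-2}\iint Ke^{\lambda\tau+\mu r}d\lambda\,d\mu$, taken over
$|\lambda'|,|\mu'|\le\pi$. By Eq.~(\ref{bd}) the integrand is at most a
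constant times
\be
\frac{\epsilon\,e^{-\eta\tau\epsilon^2-\eta r\theta}}
{\rho\,(\rho+1/r)^2(\delta+1/r)^2}\;e^{-\eta\tau|\lambda'|-\eta r|\mu'|}.
\label{maj0}
\ee
Now $\int_0^\delta\epsilon\,e^{-\eta\tau\epsilon^2}d\epsilon\lesssim\theta^2$
and $\theta^2e^{-\eta r\theta}\lesssim\min(\rho,1/r)^2$, while
$\Lambda=\rho\min(\rho,1/r)^2/\max(\rho,1/r)^2$. The integral of (\ref{maj0})
over $\epsilon$ is therefore at most a constant times
\be
\Lambda\cdot\frac{r}{(1+r\delta)^2}\cdot\tau e^{-\eta\tau|\lambda'|}
\cdot re^{-\eta r|\mu'|}.
\label{maj}
\ee
The last three factors have bounded integrals, so $K$ contributes $O(\Lambda)$
to $N(r,\tau)$. The same computation with $\delta=1$ shows that $K_0$
contributes $O(\Lambda/r)$. This proves the upper bound in Eq.~(\ref{env}).
These estimates also let us restrict the integration to
\[
\cR_L=\left\{L^{-1}\le r\delta\le L,\quad\epsilon\le L\rho,\quad
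\tau|\lambda'|\le L,\quad r|\mu'|\le L\right\},
\]
with an error whose ratio to $\Lambda$ vanishes as $L\to\infty$, uniformly in
$r$ and $\tau$. In each of the three regimes below we take the limit at fixed
$L$ and then let $L\to\infty$.

Suppose first that $r,\tau\to\infty$. Let $\hat N(r,\tau)$ be the same fourfold
integral with $\hat K$ in place of $K$, extended to all
$0<\epsilon<\delta<\infty$ and all real $\lambda',\mu'$. The bounds
(\ref{maj0}) and (\ref{maj}) apply to it for all real $r,\tau>0$. In $\cR_L$ we
have $\delta,\lambda,\mu\to0$, so Eq.~(\ref{cmp}) gives
\be
N(r,\tau)=\hat N(r,\tau)+o(\Lambda).
\label{add}
\ee
For fixed $\epsilon,\delta$, the function $\hat K$ is analytic in sectors wider
than a half plane and decays there as a power of each variable. Its contour
integral is thus its inverse Laplace transform. By (\ref{maj0}), dominated
convergence and Fubini's theorem, $\hat N$ is continuous and has Laplace
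transform $\iint\hat K\,d\epsilon\,d\delta$. The ratio $\hat K/p_c$ depends on
$m$ only through $p_c\lambda$, and is homogeneous of degree $-4$ in
$(\epsilon,\delta,\sqrt\lambda,\mu)$. Hence $\hat N=r^{-1}f(p_cr^2/\tau)$ with
$f$ independent of $m$. The left side of Eq.~(\ref{lap}) is
$p_c^{-1}\iint\hat K\,d\epsilon\,d\delta$ at $2p_c\lambda=1$, and by
homogeneity it determines $f$.

To evaluate it put $\epsilon=\sinh\beta$ and $\delta=\sinh w$, so that
$\hat g=2e^{-\beta}$ and $d\delta/S_\delta=dw$. The integral over $w>\beta$ is
explicit, because
\[
\frac{(\mu+\cosh w)\,\hat\cU}{(\mu+\sinh w)^2}
=-\frac{d}{dw}\,\frac{(1+2\mu e^{-w})\,\hat\cU}{\mu+\sinh w}.
\]
At $w=\beta$ we have $\hat\cD\,\hat\cU=W(\beta)$. What remains is
\[
\int_0^\infty\frac{(1-e^{-4\beta})(1+2\mu e^{-\beta})\,W}
{(\mu+\cosh\beta)(\mu+\sinh\beta)}\,d\beta
=\frac1\mu\int_0^\infty\left(e^{-\beta}-e^{-5\beta}\right)\frac{dW}{d\beta}\,d\beta>0,
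\]
and an integration by parts gives Eq.~(\ref{lap}).

Suppose next that $r^2/\tau\to\infty$, so that $K_0$ is again negligible. In
$\cR_L$ we have $\delta,|\mu|=O(1/r)=o(\ell)$. Also $\eta\epsilon^2<1/\tau$, so
Eq.~(\ref{E1}) holds down to $u=0$. Both $|\ln\cD_b|$ and $|\ln\cU_a|$ are at
most a constant times
\[
\int_0^\infty\frac{|\mu|\,du}{(u+|\mu|)(u+\ell)}\to0 .
\]
By Eq.~(\ref{der}), $\ln(g_b/g_1)=O(\epsilon/\ell)$ and $Y_b-Y_1=O(\epsilon)$.
Using the last identity of Eq.~(\ref{alg}) we obtain, uniformly in $\cR_L$,
\[
K\sim\frac{p_c\,z\,g_1^2}{\phi_1(1-Y_1)}\,\frac{\epsilon\,y^2}{(1-ya)^2}
=\frac{zg_1}{1-z}\,\frac{\epsilon\,y^2}{(1-ya)^2}.
\]
For $\delta\le L/r$ the right side also leads to the bound (\ref{maj0}) on the
whole contours. Since $z\phi_1^m=\langle z^s\rangle$, we have
$zg_1/(1-z)=\sum_\tau\bar s_\tau z^\tau$. The coefficient of $y^rz^\tau$ on the
right is thus $\bar s_\tau\,\epsilon\,(r-1)(1-\delta)^{r-2}$. Its integral over
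$\epsilon<\delta$ and $1/L\le r\delta\le L$ is asymptotic to
$\bar s_\tau r^{-2}\int_{1/L}^Lx^2e^{-x}dx/2$. As
$\bar s_\tau r^{-2}\asymp\Lambda$, this proves Eq.~(\ref{short}).

Suppose finally that $\tau/r^2\to\infty$. A task has waited $\tau$ steps
exactly when its father was executed $\tau$ steps before it. Hence
$P_W(\tau)=N(1,\tau)$, and the coefficient of $y$ in Eq.~(\ref{main}) gives
\be
\sum_\tau P_W(\tau)z^\tau=\int_0^1k_b\,db,\qquad k_b=\frac{z(1-b)g_b}{\phi_b}.
\label{wtd}
\ee
On the $\lambda$ contour $|k_b|\lesssim\epsilon/\rho$. As in the proof of
Eq.~(\ref{add}), we may therefore replace $k_b$ by
$\epsilon\hat g=\epsilon(S_\epsilon-\epsilon)/(p_c\lambda)$, with an error
$o(\tau^{-3/2})$. The inverse Laplace transform of this function gives
\[
P_W(\tau)\sim\int_0^\infty\frac{\epsilon\,d\epsilon}{p_c}
\int_{\tau/p_c}^\infty\frac{e^{-\epsilon^2w/2}}{\sqrt{2\pi w^3}}\,dw
=\frac13\sqrt{\frac{2p_c}{\pi}}\;\tau^{-3/2}.
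\]

For general $r$, in $\cR_L$ we have
$\epsilon+\ell=O(\rho)=o(\min(\delta,|\mu|))$. Also $\eta\theta<1/r$, so the
second part of Eq.~(\ref{E2}) holds down to $u=0$. By Eq.~(\ref{alg}) and the
bound $|g_c|\lesssim1/\ell$, both $Y_c/c$ and $\phi_c$ are $1+O(\ell)$.
Replacing them by $1$ in Eq.~(\ref{F}) and in $\cU_a$ gives
\[
\ln[(1-y)\,g_b\cD_b]=O\!\left(\frac{\epsilon+\ell}{|\mu|}\right),\qquad
\ln\left[\frac{1-ya}{1-a}\,\cU_a\right]=O\!\left(\frac\ell\delta\right).
\]
Therefore, uniformly in $\cR_L$,
\[
K_0\sim k_b\,\frac{y}{(1-y)^2},\qquad
K\sim k_b\,\frac{p_c\,y^2}{(1-y)^2(1-ya)^2}.
\]
The right sides obey the same bounds on the contours as $K_0$ and $K$. Since
$\rho\le1/r$, the bound (\ref{maj}) still holds for the second one when
$\epsilon$ is integrated over all of $(0,1)$. We may thus let $a$ and $b$ range
independently over $(0,1)$. By Eq.~(\ref{wtd}) the result is $P_W(\tau)$ times
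the coefficient of $y^r$ in $y/(1-y)^2+p_cy^2/(1-y)^3$. This is of order
$\Lambda$, and Eq.~(\ref{long}) follows. Comparing Eqs.~(\ref{long}) and
(\ref{short}) with Eq.~(\ref{add}), and using the continuity of $f$, gives the
two asymptotic forms of $f$. This proves 3).

To complete 2) we show that $f$ has no zeros. Take $\lambda,\mu>0$ and write
\[
\hat F_\epsilon=\hat g\,\hat\cD,\qquad
\hat\Pi_\epsilon=\hat F_\epsilon^{-1}\int_\epsilon^\infty\hat K\,d\delta .
\]
By the factorwise comparison (\ref{cmp}) and the bound (\ref{bd}), these are
limits of rescalings of $F_b$ and of the second term in the bracket of
Eq.~(\ref{Q}). Those two series have nonnegative coefficients, so the limits
are Laplace transforms of positive measures on $[0,\infty)^2$. Differentiation
shows that $\hat F_\epsilon=\int_\epsilon^\infty\hat F_u\,du/(\mu+S_u)$, and
$1/(\mu+S_u)$ is the Laplace transform of
\[
G_u(r,\tau)=r\sqrt{\frac{p_c}{2\pi\tau^3}}\,
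\exp\left(-\frac{p_cr^2}{2\tau}-\frac{u^2\tau}{2p_c}\right)>0 .
\]
Thus $\hat N$ equals almost everywhere a mixture of convolutions of the $G_u$
with positive measures. This mixture is lower semicontinuous by Fatou's lemma,
so it is everywhere at most $\hat N$. If $\hat N(r,\tau)=0$ for some
$r,\tau>0$, almost all those measures vanish on $[0,r)\times[0,\tau)$. Then
$\hat N$ vanishes inside this rectangle, and $f\equiv0$ by scaling. This
contradicts the positivity of the integral (\ref{lap}). Hence $f>0$ and
$\hat N\asymp\Lambda$, so Eq.~(\ref{add}) becomes Eq.~(\ref{scal}).

Equations (\ref{scal}), (\ref{long}) and (\ref{short}) now give the lower bound
in Eq.~(\ref{env}) outside a finite set of pairs $(r,\tau)$. It remains to see
that $N(r,\tau)$ is never zero. Let one son of the root have cost $b<1$, let
another start a chain of $r+\tau-2$ cheaper sites, and let all other sons of
the root and of the chain cost more than $b$. This event has positive
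probability and contributes to $q_{r-1}(r,\tau;db)$.

We come last to the approach to stationarity. Let $R_k(db)$ be the probability
that $v_k$ costs more than $v_1,\dots,v_{k-1}$ and has cost in $db$. There are
$\binom{mk}{k}/[(m-1)k+1]$ subtrees of $k$ sites containing the root, each with
$(m-1)k+1$ interface sites. Hence, with $x=b/m$,
\[
R_k(db)=\binom{mk}{k}x^{k-1}(1-x)^{(m-1)k}dx,\qquad
\int R_k(db)=\frac1k,\qquad\int(1-b)_+R_k(db)\lesssim k^{-3/2}.
\]
The last bound follows from Stirling's formula, because $(1-b)R_k(db)$ is
$(1-x)/k$ times the differential of $\binom{mk}{k}x^k(1-x)^{(m-1)k}$.

In the event defining $q_h$, the site $v^*$ is executed at a time
$k=h+\tau-j$ with $0\le j<\tau$, and its $b$-cluster has more than $j$ sites.
For $b<1$ the latter has probability at most ${\rm Prob}[s>j]$. Summing over
$j$ gives ${\rm Prob}_\infty[h]\lesssim\bar s_\tau(h+1)^{-3/2}$. With
Eq.~(\ref{tv}) this proves the first part of 4).

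Now fix $\tau$, and let constants depend on it. Given $k$ and $b$, the cluster
$\cC_b$ is uniform among the subtrees just counted. It is thus a critical
binomial Galton--Watson tree conditioned to have $k$ sites. The height $H$ of
such a tree satisfies ${\rm Prob}[H\ge x]\le Ce^{-x^2/(Ck)}$ for a constant $C$
\cite{ADJ}. Since $d(v,v')\le2H+\tau$, we get
\be
\sum_rr^j\,q_h(r,\tau;db)\lesssim(h+1)^{j/2}\sum_{k=h+1}^{h+\tau}R_k(db),
\qquad j=1,2 .
\label{mom}
\ee
By Eqs.~(\ref{fact}), (\ref{pi}) and (\ref{mom}), the mean
$\langle d(v_t,v_{t+\tau})\rangle$ differs from
$\langle r\,1_{h\le t}\rangle_\infty$ by at most a constant times
\[
\sum_{h=0}^t(h+1)^{-1/2}(t-h+1)^{-1/2}=O(1).
\]
In turn $\langle r\,1_{h\le t}\rangle_\infty$ differs from
$\sum_{r\le\sqrt t}\,rN(r,\tau)$ by at most
\[
\sqrt t\;{\rm Prob}_\infty[h>t]+t^{-1/2}\langle r^21_{h\le t}\rangle_\infty=O(1).
\]
By Eq.~(\ref{short}), $\sum_{r\le\sqrt t}\,rN(r,\tau)\sim\bar s_\tau\ln\sqrt t$,
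which is Eq.~(\ref{mean}).

In conclusion, the distance between tasks executed at two different times is
exactly solvable in the growing Barab\'asi queue, and it obeys the scaling law
of \cite{FFAJ} with $D=2$. The exponent $-1/2$ of $f$ at large argument agrees
with the prediction of \cite{RG,Maslov,Moura}, which is the avalanche exponent
minus two. At small argument the exponent is $3/2$, that of the WTD. The
argument proposed for planar media in \cite{Moura} ties this exponent to the
growth of the interface and would give $2$ on a tree, so it does not carry over
to this case. For the queue, the results show that the priority rule produces
changes of subject so large that their stationary mean is infinite. Our proofs
require a constant $m$ and strictly extremal selection. We leave open the case
of random $m$, and whether a relation like Eq.~(\ref{long}) between
$N(r,\tau)$ and the WTD holds on lattices.

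\end{document}
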